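# CONDITIONAL *U*-FUNCTIONALS OF EVERY DEGREE ARE NEARLY AS EASY TO ESTIMATE AS REGRESSION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Let $m(x_1,\ldots,x_k)$ be the conditional mean of a $U$ kernel, and suppose that $m$ and the conditional variance are bounded. Take any estimate of an ordinary regression function from $n$ binary responses, and let $\rho$ be its average risk on the one-variable sections of $m$. We prove that, for every fixed $k$, some estimate of $m$ based on $O(n\log^8n)$ observations has mean integrated squared error $O((\rho+1/n)\log n)$. One estimate achieves this for all such kernels and all designs dominated by a given measure. Consequently, for every bounded class of sections containing the constants, a minimax exponent $\gamma\le1$ for regression is also the minimax exponent in degree $k$. The proof is not constructive.

*AMS subject classifications.* 62G08, 62C20, 62B10.
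*Key words and phrases.* Conditional $U$-statistics, minimax rates, oracle inequalities, mutual information, dyadic data.

**1. Introduction.** Let $(X_i,Y_i)$ be i.i.d., and let $h$ be a function of $k$ variables. Stute (1991) proposed a kernel estimate of

$$m(x_1,\ldots,x_k)=\mathbb E\big[h(Y_1,\ldots,Y_k)\mid X_1=x_1,\ldots,X_k=x_k\big].$$

For real $X$'s and bandwidth $a_n$, he found an asymptotic variance of order $(na_n)^{-1}$, although smoothing in $k$ variables would suggest $(na_n^k)^{-1}$. Is this a property of kernel smoothing, or of the estimation problem itself? We show that it belongs to the problem. Up to logarithmic factors, whatever a regression method achieves on the sections of $m$ can be achieved for $m$.

We work in a wider setting. Let $X_1,X_2,\ldots$ have a common law $\mu$ on a measurable space $\mathcal X$. Each $k$-tuple $\beta$ of distinct indices has a real response $W_\beta$ and a covariate $X_\beta=(X_{\beta_1},\ldots,X_{\beta_k})$. The joint law is called a *model* if the following hold.

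(i) For every $t$, the family of all $X_i$ and $W_\beta$ whose indices are all at most $t$ is independent of the family of those whose indices all exceed $t$.

(ii) For a measurable $m$ with $|m|\le\frac12$ and for all $\beta$,
$$\mathbb E[W_\beta\mid X_1,X_2,\ldots]=m(X_\beta),\qquad \operatorname{Var}(W_\beta\mid X_1,X_2,\ldots)\le1 .$$

By (i), the $X_i$ are i.i.d. The numerical bounds in (ii) only fix the scale. Stute's problem is the case $W_\beta=h(Y_{\beta_1},\ldots,Y_{\beta_k})$, where $h$ need be neither symmetric nor bounded. A *sample of size* $N$ consists of the $X_i$ and $W_\beta$ with indices at most $N$. We write $\|\cdot\|$ for the norm of $L^2(\mu^k)$.

Now fix any measurable regression estimate $A$ for samples of size $n$. From points $\xi=(\xi_1,\ldots,\xi_n)$ and signs $\sigma\in\{-1,1\}^n$ it produces a function $A_{\xi,\sigma}:\mathcal X\to[-\frac12,\frac12]$. Its risk at $f$ is

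$$r(f,\mu)=\mathbb E\int(A_{\xi,\sigma}-f)^2\,d\mu ,$$

where the $(\xi_s,\sigma_s)$ are i.i.d., $\xi_s\sim\mu$ and $\mathbb E[\sigma_s\mid\xi_s]=f(\xi_s)$. For $z\in\mathcal X^{k-1}$, the *section* $m_{j,z}$ is $m$ as a function of its $j$th argument, the others being fixed at $z$. Put

$$\rho(m,\mu)=\sum_{j=1}^k\int r(m_{j,z},\mu)\,\mu^{k-1}(dz).$$

Our main result (Theorem 1) provides an estimate $\hat m$, based on a sample of size $Cn\log^8n$, such that

$$\mathbb E\|\hat m-m\|^2\le C\log n\,\Big[\rho(m,\mu)+\frac1n\Big]\tag{1.1}$$

in every model whose $\mu$ is dominated by a given $\sigma$-finite measure. Here and in Sections 2 and 3, $C$ denotes constants depending only on $k$. No class of functions enters (1.1), so oracle inequalities and adaptation properties of $A$ carry over to $\hat m$. Theorem 2 gives the consequence for minimax risks, and Section 4 contains examples.

The published results we know of are tied to a method or to a measure of complexity. Local averages are treated by Stute (1991, 1994) and Dony and Mason (2008), and kernel ridge regression by Park, Shalit, Schölkopf and Muandet (2021). Graham, Niu and Powell (2021) found the pointwise and uniform minimax rates over Hölder classes for $k=2$, and Ding (2026) extended the upper bounds to all $k$. Clémençon, Lugosi and Vayatis (2008) study empirical risk minimization for pairs. Livni and Mansour (2019) and Coregliano and Malliaris (2024) derive uniform laws of large numbers from the VC dimension of sections.

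These approaches do not give (1.1). Already for $k=1$, linear estimates can miss the optimal exponent [Donoho and Johnstone (1998)], and so can empirical risk minimizers [Birgé and Massart (1993)]. Nor can $A$ simply be applied to one variable after another. With $Y_2,\ldots,Y_k$ held fixed, the regression function is $\mathbb E[h(Y_1,y_2,\ldots,y_k)\mid X_1=\cdot\,]$, which need have none of the structure of the sections of $m$.

Our proof is Bayesian. We give the statistician a hint about the unknown model, and then withdraw it in stages. At a typical time, the next few responses contain only a small fraction of the information in the hint. This remains true of many copies of those responses, drawn independently given the hint and the past. Averaging the copies, however, removes the noise on a small grid, whatever its dependence structure, and values on a grid can be extrapolated one variable at a time. The copies thus form a new hint, almost as useful as the old one, with at most half the information. After $O(\log n)$ stages the hint can be discarded.

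Several ingredients are borrowed. The chain rule over sample sizes is used as in Yang and Barron (1999), and conditionally independent copies are a device of Zhang and Yeung (1998). Section 2 combines Maurey's sampling argument [Pisier (1981)], the exchangeable PAC-Bayesian inequality [Catoni (2007)] and a replacement of one coordinate at a time, as in the uniform laws cited above. The median of means goes back to Nemirovsky and Yudin (1983).

Three limitations should be stated. The estimate comes from the minimax theorem, and we offer no algorithm for it. The loss is integrated against $\mu^k$, so for nonatomic $\mu$ nothing is claimed about the diagonal $m(x,\ldots,x)$. Finally, we do not know whether any logarithmic factor is necessary.

**2. Extrapolation from a grid.** Call a law an *integer model* if the $W_\beta$ are integers and (i) and (ii) hold, with the variance bound replaced by $\mathbb E[W_\beta^2\mid X_1,X_2,\ldots]\le2$.

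Let $\theta$ be a random element of a finite set $\Theta$ indexing integer models. Given $\theta$, the data follow that model, with design $\mu_\theta$ and mean function $m_\theta$. Expectations now include integration over $\theta$. Fix a measurable $g:\mathcal X^k\to[-\frac12,\frac12]$, to be thought of as a preliminary estimate, and put

$$v=\mathbb E\|m_\theta-g\|^2,\qquad \varepsilon^2=\mathbb E\rho(m_\theta,\mu_\theta)+\frac1n .$$

The vector $\mathbf X=(X_1,\ldots,X_N)$ is exchangeable, and $\mathbb E[m_\theta(X_\beta)-g(X_\beta)]^2=v$ for each $\beta$.

We reserve $n$ of the indices $1,\ldots,N$ and denote their covariates by $\xi=(\xi_1,\ldots,\xi_n)$. Let $\beta$ avoid the reserved indices, and let $z$ be $X_\beta$ without its $j$th entry. Given $(\theta,\mathbf X)$, draw independent signs $\sigma_s$ with means $(m_\theta)_{j,z}(\xi_s)$, and set

$$Z_j=m_\theta(X_\beta)-A_{\xi,\sigma}(X_{\beta_j}).$$

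The law of $Z_j$ does not depend on $\beta$, and

$$\sum_{j=1}^k\mathbb EZ_j^2\le\varepsilon^2.\tag{2.1}$$

A *grid of side* $L$ is a product $B=B_1\times\cdots\times B_k$ of pairwise disjoint sets, each consisting of $L$ unreserved indices. Two grids are *separate* if they use no common index. The average over $\beta\in B$ is written $\operatorname{Ave}_B$.

A random probability vector $p$ on $\Theta$ is *calibrated* if

$$\mathbb E[p(\vartheta)\mid\mathbf X]=\mathbb P(\theta=\vartheta\mid\mathbf X),\qquad\vartheta\in\Theta .$$

For example, the posterior given any $\sigma$-field that includes $\mathbf X$ is calibrated. In this section $p$ and $p'$ are calibrated, with arbitrary dependence between them, and

$$u=\sum_\vartheta p(\vartheta)m_\vartheta,\qquad u'=\sum_\vartheta p'(\vartheta)m_\vartheta,\qquad\Delta=u-u'.$$

We show that if $\Delta$ is small on a grid, it is small elsewhere. The probability space is enlarged whenever new variables are drawn.

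LEMMA 2.1. *Let $B$ and $G$ be separate grids of side $L$, let $a>0$, and let $J\ge1$ be an integer. Then*

$$\operatorname{Ave}_G\mathbb P\big(|\Delta(X_\beta)|>(2k+1)a\big)\le2^k\Big[\operatorname{Ave}_B\mathbb P\big(|\Delta(X_\beta)|>a\big)+3\eta(a)+\frac{8Jnv}L\Big],$$

*where*

$$\eta(a)=\frac{32v}{Ja^2}+\frac{16}a\sum_{j=1}^k\mathbb E\Big(|Z_j|-\frac a8\Big)_+ .$$

PROOF. For $0\le j\le k$, let $P_j$ be the average of $\mathbb P(|\Delta(X_\beta)|>(2j+1)a)$ over
$$G_1\times\cdots\times G_j\times B_{j+1}\times\cdots\times B_k .$$
It suffices to prove

$$P_j\le2P_{j-1}+3\eta(a)+\frac{8Jnv}L,\qquad1\le j\le k.\tag{2.2}$$

Fix $j$. Fix also $\beta_r\in G_r$ for $r<j$ and $\beta_r\in B_r$ for $r>j$, and let $z$ be the vector of these $k-1$ covariates. The remaining index $\beta_j$ ranges over $B_j\cup G_j$.

Given $(\mathbf X,p,p')$, draw $\theta_1,\ldots,\theta_J$ from $p$ and $\theta_{J+1},\ldots,\theta_{2J}$ from $p'$, all independently. By calibration, each $(\theta_i,\mathbf X)$ has the law of $(\theta,\mathbf X)$. Next draw conditionally independent signs $\sigma^i_s$, $i\le2J$, $s\le n$, with means $(m_{\theta_i})_{j,z}(\xi_s)$. Write $\sigma$ for the whole array, and put

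$$f_\sigma=\frac1J\sum_{i=1}^J\big(A_{\xi,\sigma^i}-A_{\xi,\sigma^{J+i}}\big).$$

We first check that $f_\sigma$ approximates the section of $\Delta$. By conditional independence,

$$\mathbb E\Big[u(X_\beta)-\frac1J\sum_{i\le J}m_{\theta_i}(X_\beta)\Big]^2\le\frac1J\,\mathbb E\big[m_{\theta_1}(X_\beta)-g(X_\beta)\big]^2=\frac vJ .$$

So the difference on the left exceeds $a/4$ in absolute value with probability at most $16v/(Ja^2)$.

Each variable $m_{\theta_i}(X_\beta)-A_{\xi,\sigma^i}(X_{\beta_j})$ has the law of $Z_j$. Apply the inequalities of Markov and Jensen to the convex function $(|x|-a/8)_+$. The mean of these variables over $i\le J$ then exceeds $a/4$ in absolute value with probability at most $(8/a)\mathbb E(|Z_j|-a/8)_+$. The same two bounds hold for $u'$, whence

$$\mathbb P\big(|\Delta(X_\beta)-f_\sigma(X_{\beta_j})|>a\big)\le\eta(a).\tag{2.3}$$

We now compare $f_\sigma$ on $B_j$ and on $G_j$. Put $\chi_\sigma=1_{\{|f_\sigma|>2ja\}}$ and

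$$\Phi(\sigma,\mathbf X)=\frac13\Big[\sum_{i\in G_j}\chi_\sigma(X_i)-2\sum_{i\in B_j}\chi_\sigma(X_i)\Big].$$

Let $Q$ be the law under which the $\sigma_s^i$ are independent with means $g_{j,z}(\xi_s)$. By (A4), the conditional law from which $\sigma$ was drawn has expected divergence at most $\frac83Jnv$ from $Q$. By (A3) and Jensen's inequality,

$$\mathbb E\Phi(\sigma,\mathbf X)\le\frac83Jnv+\log\mathbb E\sum_\tau Q(\tau)e^{\Phi(\tau,\mathbf X)},\tag{2.4}$$

where $\tau$ runs through all arrays of signs.

Match the indices in $B_j$ with those in $G_j$. Exchanging the covariates within any of the $L$ pairs preserves the law of $\mathbf X$. It changes neither $Q$ nor the functions $\chi_\tau$, since these depend only on $\xi$ and $z$. The average of $e^{\Phi(\tau,\mathbf X)}$ over all $2^L$ exchanges is a product of $L$ factors, each equal to

$$1,\qquad e^{-1/3}\qquad\text{or}\qquad\tfrac12\big(e^{1/3}+e^{-2/3}\big)<1 .$$

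The logarithm in (2.4) is therefore at most zero, and

$$\frac1L\sum_{i\in G_j}\mathbb E\chi_\sigma(X_i)\le\frac2L\sum_{i\in B_j}\mathbb E\chi_\sigma(X_i)+\frac{8Jnv}L.\tag{2.5}$$

By (2.3),

$$\mathbb P\big(|\Delta(X_\beta)|>(2j+1)a\big)-\eta(a)\le\mathbb E\chi_\sigma(X_{\beta_j})\le\mathbb P\big(|\Delta(X_\beta)|>(2j-1)a\big)+\eta(a).$$

Insert these bounds in (2.5) and average over the fixed indices. This gives (2.2). □

To pass to the mean square error, we use small grids for small discrepancies and large grids for large ones. Let $M=4^\Lambda\ge nJ^2$, where $\Lambda\ge1$ is an integer, and put

$$a_l=2^{-l},\qquad L_l=Ma_l^2,\qquad1\le l\le\Lambda .$$

LEMMA 2.2. *Let $G$ be a grid of side $M$. Suppose that for each $l$ there is a grid $B^l$ of side $L_l$, separate from $G$, such that*
$$\operatorname{Ave}_{B^l}\mathbb P\big(|\Delta(X_\beta)|>a_l\big)\le2/n .$$
*Then*

$$\operatorname{Ave}_G\mathbb E\Delta^2(X_\beta)\le C\Big(\varepsilon^2+\frac{\Lambda v}J\Big).$$

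PROOF. Put $c=2k+1$. Since $|\Delta|\le1$,

$$\Delta^2\le\frac{c^2}M+4c^2\sum_{l=1}^\Lambda a_l^2\,1_{\{|\Delta|>ca_l\}}.$$

For each $l$, partition $G$ into grids of side $L_l$ and apply Lemma 2.1 to each of them. We obtain

$$\operatorname{Ave}_G\mathbb E\Delta^2(X_\beta)\le\frac CM+C\sum_{l=1}^\Lambda\Big[\frac{a_l^2}n+\frac vJ+\frac{Jnv}M+a_l\sum_j\mathbb E\Big(|Z_j|-\frac{a_l}8\Big)_+\Big].$$

Here $1/M\le1/n\le\varepsilon^2$ and $Jn/M\le1/J$. For $x\ge0$,

$$\sum_la_l\Big(x-\frac{a_l}8\Big)_+\le x\sum_{l:\,a_l<8x}a_l\le16x^2 .$$

Now use (2.1). □

**3. Risk bounds.** We keep the setting of Section 2, with $n\ge3$. The last $n+kM$ indices of the sample supply the reserved indices and a fixed grid $G$ of side $M$. Put $N_0=N-n-kM$. For $0\le t\le N$, let $\mathcal D_t$ be generated by the whole of $\mathbf X$ and by those $W_\beta$ whose indices are all at most $t$.

A *hint at time* $t$ is a random variable $T$ with finitely many values which is conditionally independent of $\mathcal D_N$ given $(\theta,\mathcal D_t)$. Its information and its error are

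$$i(T,t)=I(T;\theta\mid\mathcal D_t),\qquad e(T,t)=\operatorname{Ave}_G\mathbb E\operatorname{Var}\big(m_\theta(X_\beta)\mid T,\mathcal D_t\big).$$

A hint at time $s$ is also a hint at each time $t\ge s$, and

$$e(T,t)\le e(T,s),\qquad i(T,s)-i(T,t)=I(T;\mathcal D_t\mid\mathcal D_s)\ge0.\tag{3.1}$$

The identity follows on expanding $I(T;\theta,\mathcal D_t\mid\mathcal D_s)$ by the chain rule in both orders.

Put $\kappa=\lceil8\log n\rceil$ and $K_l=128\kappa a_l^{-2}$. The next lemma replaces one hint by another.

LEMMA 3.1. *Let $T$ be a hint at time $t\le N_0-kM$. There is a hint $T'$ at time $t$, with at most $\exp(M^k)$ values, such that*

$$i(T',t)\le\sum_{l=1}^\Lambda K_l\big[i(T,t)-i(T,t+kL_l)\big]\tag{3.2}$$

*and*

$$e(T',t)\le e(T,t)+C\Big(\varepsilon^2+\frac{\Lambda v}J\Big).\tag{3.3}$$

PROOF. Let $p$ be the posterior given $(T,\mathcal D_t)$, and let $u=\sum p(\vartheta)m_\vartheta$. Suppose that all indices of $\beta$ exceed $t$. Since $T$ is a hint and (i) holds, the conditional law of $W_\beta$ given $(\theta,T,\mathcal D_t)$ equals its conditional law given $(\theta,X_{t+1},\ldots,X_N)$. Hence

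$$\mathbb E[W_\beta\mid T,\mathcal D_t]=u(X_\beta),\qquad\mathbb E[W_\beta^2\mid T,\mathcal D_t]\le2.\tag{3.4}$$

Form a grid $B^l$ of side $L_l$ from the indices $t+1,\ldots,t+kL_l$. For each $l$, draw $K_l$ copies of the array $(W_\beta)_{\beta\in B^l}$ from its conditional law given $(T,\mathcal D_t)$. Given $(T,\mathcal D_t)$, all copies are to be independent of each other and of $(\theta,\mathcal D_N)$.

For $\beta\in B^l$, split the $K_l$ copies of $W_\beta$ into $\kappa$ equal groups and take a median of the group means. Truncate it to $[-\frac12,\frac12]$ and round it to a nearest multiple of $a_l/2$. Call the result $V^l_\beta$.

By (3.4) and Chebyshev's inequality, a group mean differs from $u(X_\beta)$ by more than $a_l/4$ with conditional probability at most $1/4$. By Hoeffding's inequality, this happens for at least half of the groups with probability at most $e^{-\kappa/8}$. Therefore

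$$\mathbb P\big(|V^l_\beta-u(X_\beta)|>a_l/2\big)\le1/n.\tag{3.5}$$

Let $T'$ be the collection of all $V^l_\beta$. It is generated from $(T,\mathcal D_t)$ by independent randomization, so it is a hint at time $t$. The logarithm of the number of its values is at most
$$\sum_lL_l^k\,(l+2)\log2\le M^k .$$

By data processing, $i(T',t)$ is at most the mutual information between $T$ and all the copies, given $\mathcal D_t$. By (A1), this is at most the sum of the corresponding quantities for single copies. A copy on $B^l$ has the same joint law with $(T,\mathcal D_t)$ as the real array, and the real array is $\mathcal D_{t+kL_l}$-measurable. So it contributes at most $I(T;\mathcal D_{t+kL_l}\mid\mathcal D_t)$. With (3.1), this proves (3.2).

For (3.3), draw $T^*$ so that, given $(T',\mathcal D_t)$, the variables $T$ and $T^*$ are i.i.d. Let $p'$ be the same function of $(T^*,\mathcal D_t)$ as $p$ is of $(T,\mathcal D_t)$. Then $p$ and $p'$ are calibrated. Moreover, (3.5) holds for both $u$ and $u'$, with the same $V_\beta^l$. Thus $\Delta=u-u'$ satisfies the hypothesis of Lemma 2.2.

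Finally, $T'$ and $\theta$ are independent given $(T,\mathcal D_t)$, so that $\mathbb E[m_\theta(X_\beta)\mid T,T',\mathcal D_t]=u(X_\beta)$. It follows that

$$e(T',t)-e(T,t)=\operatorname{Ave}_G\mathbb E\operatorname{Var}\big(u(X_\beta)\mid T',\mathcal D_t\big)=\tfrac12\operatorname{Ave}_G\mathbb E\Delta^2(X_\beta).$$

Lemma 2.2 completes the proof. □

It matters that the copies are drawn given the hint, and not given $\theta$. Real replicates would share the unknown law of the noise. They would then not be independent given $(T,\mathcal D_t)$, and (A1) would not apply.

LEMMA 3.2. *There is an $n_0=n_0(k)$ with the following property. Let $n\ge n_0$, let $q$ be an integer with $2\le q\le n$, and let $N\ge Cqn\log^7n$. For every law of $\theta$ and every $g$, there is an estimate $\hat g$, based on a sample of size $N$ and bounded by $\frac12$, such that*

$$\mathbb E\|\hat g-m_\theta\|^2\le\frac v4+C\,\frac{\log n}{\log q}\,\varepsilon^2 .$$

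PROOF. Let $J=\lceil c_1\log^2n\rceil$, where $c_1=c_1(k)$ is chosen below. Let $M$ be the least power of 4 with $M\ge nJ^2$. Once $c_1$ is fixed, take $n_0$ so large that $M\le n^2$ for $n\ge n_0$. Then $\Lambda\le2\log n$. Put

$$R=\Big\lceil\frac{(2k+1)\log n}{\log q}\Big\rceil,\qquad w=\sum_{l=1}^\Lambda K_l\,kL_l=128k\kappa\Lambda M .$$

We have $R\le C\log n$ and $w\le Cn\log^6n$. The assumption on $N$ therefore ensures $N_0\ge Rqw+kM$.

The variable $\theta$ is itself a hint at time 0, with error zero. Lemma 3.1 turns it into a hint $T_0$ at time $t_0=0$ with $i(T_0,0)\le M^k\le n^{2k}$.

Suppose that $T_r$ is a hint at time $t_r\le rqw$, where $r<R$. Since $i(T_r,\cdot)$ is nonnegative and nonincreasing, telescoping gives

$$\sum_{t=t_r}^{t_r+qw-1}\big[i(T_r,t)-i(T_r,t+kL_l)\big]\le kL_l\,i(T_r,t_r).$$

Multiply by $K_l$ and sum over $l$. For at least one of these $qw$ times $t$, the right-hand side of (3.2), with $T=T_r$, is at most $i(T_r,t_r)/q$. Call this nonrandom time $t_{r+1}$. Lemma 3.1, applied at that time, gives a hint $T_{r+1}$ with

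$$i(T_{r+1},t_{r+1})\le i(T_r,t_r)/q .$$

After $R$ steps we have $i(T_R,t_R)\le n^{2k}q^{-R}\le1/n$. By (3.1) and (3.3),

$$e(T_R,t_R)\le C(R+1)\Big(\varepsilon^2+\frac{\Lambda v}J\Big),$$

with a constant that does not depend on $c_1$. Since $(R+1)\Lambda\le C\log^2n$, we can choose $c_1$ so that the coefficient of $v$ is at most $1/4$. By (A2), discarding $T_R$ increases the error by at most $1/(2n)$. Hence, for some $\beta\in G$,

$$\mathbb E\operatorname{Var}\big(m_\theta(X_\beta)\mid\mathcal D_{t_R}\big)\le\frac v4+C\,\frac{\log n}{\log q}\,\varepsilon^2 .\tag{3.6}$$

Write $\mathbb E[m_\theta(X_\beta)\mid\mathcal D_{t_R}]=\hat g(X_\beta)$. The function $\hat g$ depends on the covariates outside $\beta$ and on the responses with indices at most $t_R$. Given $\theta$, the vector $X_\beta$ has law $\mu_\theta^k$ and, by (i), is independent of these variables. So the left-hand side of (3.6) equals $\mathbb E\|\hat g-m_\theta\|^2$. □

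We can now dispense with both the preliminary estimate and the prior.

THEOREM 1. *For each $k\ge1$ there is a constant $C$ with the following property. Let $\lambda$ be a $\sigma$-finite measure on $\mathcal X$, and let $A$ be any regression estimate for samples of size $n\ge3$, as in Section 1. Let $q$ be an integer with $2\le q\le n$, and let*

$$N\ge Cqn\log^8n .$$

*Then there is an estimate $\hat m$, based on a sample of size $N$, such that*

$$\mathbb E\|\hat m-m\|^2\le C\,\frac{\log n}{\log q}\Big[\rho(m,\mu)+\frac1n\Big]\tag{3.7}$$

*in every model satisfying* (i) *and* (ii) *with $\mu\ll\lambda$.*

The choice $q=2$ gives (1.1). If $q$ is a small power of $n$, the factor in front of the bracket is bounded.

PROOF. Replace $W_\beta$ by $\lfloor W_\beta+U_\beta\rfloor$, where the $U_\beta$ are independent and uniform on $[0,1]$. This preserves (i) and the conditional means, and adds at most $1/4$ to the conditional variances. We thus obtain an integer model. By Jensen's inequality, the final estimate may be averaged over the $U_\beta$. So it suffices to treat integer models.

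First fix a prior with finite support. Divide the sample into $S=\lceil\log n\rceil$ consecutive batches of the size required in Lemma 3.2, and ignore responses that involve more than one batch. Let $g_s$ be the Bayes estimate from the first $s$ batches, and let $v_s$ be its Bayes risk. Then $|g_s|\le\frac12$ and $v_0\le\frac14$.

By (i), given $\theta$, batch $s+1$ is independent of its predecessors. After renumbering, it is a sample from an integer model with the same $m_\theta$ and $\mu_\theta$. For $n\ge n_0$ we may therefore apply Lemma 3.2 conditionally on the first $s$ batches, with the posterior as the law of $\theta$ and with $g=g_s$. The conditional risk of $g_{s+1}$ is no larger than that of the estimate in the lemma. The bound of the lemma is linear in $v$ and $\varepsilon^2$, so taking expectations gives

$$v_{s+1}\le\frac{v_s}4+C\,\frac{\log n}{\log q}\,\varepsilon^2 ,$$

with $\varepsilon^2$ computed under the original prior. Since $4^{-S}\le1/n$,

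$$v_S\le C\,\frac{\log n}{\log q}\Big[\mathbb E\rho(m_\theta,\mu_\theta)+\frac1n\Big].\tag{3.8}$$

For $n<n_0$, (3.8) holds after enlarging $C$, because $v_S\le\frac14$.

It remains to find one estimate for all models. An estimate is a function of its argument in $\mathcal X^k$, of $\mathbf X$, and of a finite array of integers. Let $\nu$ be a probability measure equivalent to the product of $\lambda^{k+N}$ with counting measure on these arrays. The estimates bounded by $\frac12$ form a convex, weakly compact subset of $L^2(\nu)$.

In an integer model with $\mu\ll\lambda$, the risk is the integral of the squared error against a probability measure dominated by $\nu$. On our set of estimates it is convex and, by bounded convergence, norm continuous. Hence it is weakly lower semicontinuous. Subtract from it the right-hand side of (3.7). By (3.8), every finite convex combination of the resulting functions takes a nonpositive value. By (A5), some estimate makes all of them nonpositive. □

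We turn to minimax risks. Let $\mathcal M$ be a family of designs dominated by a $\sigma$-finite measure; it may consist of one arbitrary $\mu$. Let $\mathcal F$ be any class of measurable functions from $\mathcal X$ to $[-\frac12,\frac12]$. Put

$$r_n=\inf_A\ \sup_{f\in\mathcal F,\ \mu\in\mathcal M}r(f,\mu),\qquad R_N=\inf_{\hat m}\ \sup\ \mathbb E\|\hat m-m\|^2 .$$

Here $\hat m$ uses a sample of size $N$. The last supremum extends over all models with $\mu\in\mathcal M$ in which every section of $m$ belongs to $\mathcal F$.

THEOREM 2. *For $n$, $q$ and $N$ as in Theorem 1,*

$$R_N\le C\,\frac{\log n}{\log q}\Big(r_n+\frac1n\Big).$$

*If $\mathcal F$ contains the constants in $[-\frac12,\frac12]$, then also $R_N\ge r_{N+k-1}$ for all $N$. For such $\mathcal F$, for every fixed $k$ and for $0\le\gamma\le1$:*

(a) $R_N\to0$ *if and only if* $r_n\to0$;

(b) *if* $r_n=n^{-\gamma+o(1)}$, *then* $R_N=N^{-\gamma+o(1)}$;

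(c) *if* $r_n=O(n^{-\gamma})$, *then* $R_N=O(N^{-\gamma}\log^{8\gamma+1}N)$.

PROOF. For the upper bound, apply Theorem 1 to an $A$ whose maximal risk is at most $r_n+1/n$.

For the lower bound, let the $Y_i$ be signs with regression function $f\in\mathcal F$, and take $h(y_1,\ldots,y_k)=y_1$. Then $m(x_1,\ldots,x_k)=f(x_1)$, and every section is $f$ or a constant. Any $\hat m$ yields the regression estimate
$$x\mapsto\hat m(x,X_{N+1},\ldots,X_{N+k-1}),$$
which has the same risk.

For (a), take $q=n$. For (b) and (c), take $q=2$ and $n$ of order $N/\log^8N$. □

REMARK 3.3. The lower bound arises within Stute's setting, with $h$ known and the $Y_i$ observed. The estimate in Theorem 1 uses only the covariates and the numbers $W_\beta$, and does not depend on $h$.

**4. Examples.** Throughout this section $k$ is fixed, $q=2$ and $n$ is of order $N/\log^8N$.

EXAMPLE 4.1. Let $f_1,f_2,\ldots$ be functions bounded by $\frac12$, with positive weights $\pi_i$ of sum at most one. Penalized least squares [Barron (1991)] satisfies

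$$r(f,\mu)\le C\inf_i\Big\{\int(f-f_i)^2\,d\mu+\frac{\log(e/\pi_i)}n\Big\}$$

for all $\mu$ and all $f$ bounded by $\frac12$. For large $N$, Theorem 1 gives

$$\mathbb E\|\hat m-m\|^2\le C\log N\sum_{j=1}^k\int\inf_i\Big\{\int(m_{j,z}-f_i)^2\,d\mu+\frac{\log(e/\pi_i)\log^8N}N\Big\}\,\mu^{k-1}(dz).$$

The infimum is inside the integral. Each section has its own approximant and its own complexity, and the approximants in different directions need not fit together into one function of $k$ variables. Difficult sections count only in proportion to their measure.

EXAMPLE 4.2. Fix $\mu$. Let $\mathcal F$ contain the constants and have $\delta$-entropy of exact order $\delta^{-p}$ in $L^2(\mu)$. Then $r_n$ is of order $n^{-2/(2+p)}$ [Yang and Barron (1999)]. By Theorem 2, $R_N$ equals $N^{-2/(2+p)}$ up to logarithmic factors, for every $p>0$ and every $k$. This includes the non-Donsker range $p>2$.

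For instance, bounded convex functions on $[0,1]^d$, with the uniform design, have $p=d/2$ [Guntuboyina and Sen (2013)]. So if $m$ is convex in each of its $k$ arguments separately, the minimax exponent is $4/(4+d)$. For $d\ge5$, least squares is known to miss this exponent already in ordinary Gaussian regression [Kur, Gao, Guntuboyina and Sen (2024)].

EXAMPLE 4.3. Let $h=1_{\{y_1\le\cdots\le y_k\}}-\frac12$, so that $m+\frac12$ is the conditional probability of an ordering. For $k=2$ this is Example 4.4 of Stute (1991). Let $X$ have a density on the unit ball of $\mathbb R^d$. Suppose that each section has the form $\psi(\langle b,x\rangle)$, with $|b|\le1$ and with $\psi$ in a fixed Hölder ball of order $s>0$. Both $\psi$ and $b$ may depend on the other $k-1$ arguments.

The $\delta$-entropy of these sections in the supremum norm is $O(\delta^{-1/s}+d\log(1/\delta))$. Example 4.1, applied to a net, bounds the risk by
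$$N^{-2s/(2s+1)}+d/N$$
up to logarithmic factors, although $m$ is a function of $kd$ real variables.

EXAMPLE 4.4. Stute's kernels $y_1y_2$ and $\frac12(y_1-y_2)^2$ are unbounded. After rescaling, they satisfy (ii) when the conditional second moment, respectively fourth moment, of $Y$ is bounded. No higher moment is needed, even though $\rho$ is computed with binary responses.

EXAMPLE 4.5. In the dyadic and subgraph regression models of Graham, Niu and Powell (2021) and Ding (2026), $W_\beta$ is a function of the covariates and latent traits of the agents in $\beta$, and of independent shocks attached to subsets of $\beta$. Condition (i) always holds. Condition (ii) holds, for example, when $W_\beta+\frac12$ is the indicator that these agents span a given subgraph. Theorems 1 and 2, and the bounds in Examples 4.1–4.3, therefore apply to conditional subgraph probabilities of every order.

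## APPENDIX

We collect the standard facts used above. For conditional mutual information, the chain rule, data processing and the inequalities behind (A2)–(A4), see Polyanskiy and Wu (2025). Logarithms are natural, and $T$ and $\theta$ take finitely many values.

If $V_1,\ldots,V_K$ are independent given $(T,\mathcal D)$, then

$$I(T;V_1,\ldots,V_K\mid\mathcal D)\le\sum_{i=1}^KI(T;V_i\mid\mathcal D).\tag{A1}$$

Indeed, the $i$th term in the chain rule is at most $I(T,V_1,\ldots,V_{i-1};V_i\mid\mathcal D)$, which equals $I(T;V_i\mid\mathcal D)$.

If $F$ is measurable with respect to $(\theta,\mathcal D)$ and $|F|\le\frac12$, then Pinsker's inequality, applied to the two posteriors, gives

$$\mathbb E\big(\mathbb E[F\mid T,\mathcal D]-\mathbb E[F\mid\mathcal D]\big)^2\le\tfrac12I(T;\theta\mid\mathcal D).\tag{A2}$$

For laws $P$ and $Q$ and a real function $\Phi$ on a finite set,

$$\sum_\tau P(\tau)\Phi(\tau)\le\mathrm{KL}(P\,\|\,Q)+\log\sum_\tau Q(\tau)e^{\Phi(\tau)}.\tag{A3}$$

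If $P$ and $Q$ are laws on $\{-1,1\}$ with means $x$ and $y$, and $|y|\le\frac12$, then comparison with the chi-square divergence gives

$$\mathrm{KL}(P\,\|\,Q)\le\frac{(x-y)^2}{1-y^2}\le\frac43(x-y)^2.\tag{A4}$$

Finally, let $(\varphi_\alpha)$ be any family of real, convex, lower semicontinuous functions on a compact convex set $H$. The minimax theorem of Fan (1953) gives

$$\min_{x\in H}\ \sup_\alpha\ \varphi_\alpha(x)=\sup_\pi\ \min_{x\in H}\ \sum_\alpha\pi(\alpha)\varphi_\alpha(x),\tag{A5}$$

where $\pi$ ranges over the finitely supported probability vectors.

## REFERENCES

BARRON, A. R. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics* (G. Roussas, ed.) 561–576. Kluwer, Dordrecht.

BIRGÉ, L. and MASSART, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97** 113–150.

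CATONI, O. (2007). *PAC-Bayesian Supervised Classification*. IMS, Beachwood, OH.

CLÉMENÇON, S., LUGOSI, G. and VAYATIS, N. (2008). Ranking and empirical minimization of $U$-statistics. *Ann. Statist.* **36** 844–874.

COREGLIANO, L. N. and MALLIARIS, M. (2024). High-arity PAC learning via exchangeability. arXiv:2402.14294.

DING, O. (2026). Nonparametric subgraph regression. arXiv:2611.07240.

DONOHO, D. L. and JOHNSTONE, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26** 879–921.

DONY, J. and MASON, D. M. (2008). Uniform in bandwidth consistency of conditional $U$-statistics. *Bernoulli* **14** 1108–1133.

FAN, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

GRAHAM, B. S., NIU, F. and POWELL, J. L. (2021). Minimax risk and uniform convergence rates for nonparametric dyadic regression. arXiv:2012.08444.

GUNTUBOYINA, A. and SEN, B. (2013). Covering numbers for convex functions. *IEEE Trans. Inform. Theory* **59** 1957–1965.

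KUR, G., GAO, F., GUNTUBOYINA, A. and SEN, B. (2024). Convex regression in multidimensions: Suboptimality of least squares estimators. *Ann. Statist.* **52** 2791–2815.

LIVNI, R. and MANSOUR, Y. (2019). Graph-based discriminators: Sample complexity and expressiveness. arXiv:1906.00264.

NEMIROVSKY, A. S. and YUDIN, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.

PARK, J., SHALIT, U., SCHÖLKOPF, B. and MUANDET, K. (2021). Conditional distributional treatment effect with kernel conditional mean embeddings and $U$-statistic regression. arXiv:2102.08208.

PISIER, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. V. École Polytechnique, Palaiseau.

POLYANSKIY, Y. and WU, Y. (2025). *Information Theory: From Coding to Learning*. Cambridge Univ. Press.

STUTE, W. (1991). Conditional $U$-statistics. *Ann. Probab.* **19** 812–825.

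STUTE, W. (1994). Universally consistent conditional $U$-statistics. *Ann. Statist.* **22** 460–473.

YANG, Y. and BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.

ZHANG, Z. and YEUNG, R. W. (1998). On characterization of entropy function via information inequalities. *IEEE Trans. Inform. Theory* **44** 1440–1452.
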